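# No one left behind dynamics on the line: which consensus is enforced?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *no one left behind* (NOLB) dynamics of Li, Motsch and Weber add a local control to the bounded confidence model so that the agents end up agreeing. We ask what they agree on. We treat one-dimensional opinions, a critical radius $0<r_*<1$, and an interaction function that is positive and Lipschitz on its support. Suppose the initial opinions fill an interval of length $L$ with a density which, at a sufficiently small fixed scale, varies by a bounded factor. We give an explicit formula for the consensus, with an error bounded independently of $L$ and of the number of agents. We also find the time at which the diameter reaches $1$, with relative error $O(1/L)$. For a continuous positive macroscopic profile $\rho$, the limiting consensus is the mean opinion computed in the coordinate $\int 1/\rho$. For uniform Poisson data of intensity $\log L\ll\nu\ll L$, it equals twice the mean minus the median to first order. Finally, for $N$ half-normal opinions the consensus is $\sqrt{\log\log N}+O(1)$ with high probability, and so is more extreme than almost every initial opinion.

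## 1 Introduction

In bounded confidence models an agent is attracted only by opinions close to its own. The population therefore tends to break into clusters that no longer communicate [3, 4, 9, 13]. Li, Motsch and Weber [12] proposed a local remedy, the NOLB dynamics. On the line, an agent follows the usual rule unless this would take it away from a neighbor near the edge of its interaction range, in which case it waits. They study convergence to a consensus from connected initial data.

Anyone adopting such a rule would want to know which opinion it selects. When interactions are symmetric, as in [4] or in the connectivity-preserving protocol of [11], the mean opinion is conserved and gives the answer. With normalized weights the mean is not conserved, and the limit is in general not known explicitly [13]. The NOLB control adds a second asymmetry, since one agent of a pair may wait while the other moves. The results of [12] place the consensus only in the convex hull of the initial opinions. To our knowledge its position has not been studied.

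We show that for dense one-dimensional data the position can be computed. It was noticed in [12, §5.2] that interior agents wait for the boundary to approach. We prove that the moving agents form two narrow clusters which advance from the ends and absorb everyone they meet. Their arrival times at a point $y$ are given by two explicit integrals $T_+(y)$ and $T_-(y)$ of the initial data. The consensus lies within a bounded distance of the point where $T_+=T_-$ (Theorem 1).

A cluster is slow where there are few agents to pull it, so sparsely held opinions carry a large weight. Suppose that opinions on $[0,L]$ follow a continuous positive profile $\rho$ on $[0,1]$. Then the consensus divided by $L$ tends to the point $\omega$ defined by
$$R(\omega)=\int_0^1R\,\rho,\qquad R(u)=\int_0^u\frac1\rho$$
(Theorem 2). For uniform Poisson data in a range of intensities we also obtain the fluctuations (Theorem 3). For half-normal data we show that the consensus escapes to infinity as the population grows (Theorem 4).

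The same analysis gives the time $\tau$ at which the diameter reaches $1$. The bound on $\tau$ in [12, Theorem 2] is at least of order $NL$, and the simulations there led the authors to expect sharp rates to be difficult. For our class of data $\tau$ has order $L^2$ uniformly in $N$, with an explicit leading term.

The closest work on uncontrolled models also concerns fronts that start at the boundary. Hegarty and Wedin [8] found the exact freezing time of $N$ agents at unit spacing, and Holzer and Khatri [10] predicted the speed of cluster-forming fronts. Those fronts leave clusters behind and travel at constant speed, whereas ours keep their mass and slow down. Slowly moving heavy end clusters appear in the lower bound of Wedin and Hegarty [14]. Our use of the total displacement resembles the momentum balance for sticky particles [5].

## 2 No one left behind dynamics in $\mathbb R$

Consider $N$ agents with opinions $x_i\in\mathbb R$. The interaction function $\Phi$ is even and vanishes outside $[-1,1]$. On $[-1,1]$ it is Lipschitz and satisfies $0<m\le\Phi\le M$. With $\psi(r)=r\Phi(r)$, the *desired velocity* of agent $i$ is
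$$v_i=\frac{F_i}{W_i},\qquad F_i=\sum_j\psi(x_j-x_i),\qquad W_i=\sum_j\Phi(x_j-x_i).\tag{1}$$
Throughout, we fix $0<r_*<1$ and put $s=1-r_*$.

**Model 1 (1D NOLB, [12]).** *The opinions evolve by*
$$\dot x_i=\mu_iv_i,\qquad \mu_i=\begin{cases}0&\text{if some $j$ has } s\le|x_j-x_i|\le1\text{ and }v_i(x_j-x_i)\le0,\\ 1&\text{otherwise.}\end{cases}\tag{2}$$

The right-hand side is discontinuous, so we use Krasovskii solutions, as was done in [6] for the uncontrolled model.

**Definition 1.** A **solution** is an absolutely continuous curve whose derivative lies, at almost every time, in the convex hull of the limit values of the right-hand side of (2) at the current configuration.

Since the right-hand side is bounded, a global solution exists for all initial data [1]. Carathéodory and Filippov solutions are special cases. Our results hold for every solution, so uniqueness is not needed.

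Let $\underline v_i$ and $\overline v_i$ be the least and greatest values of (1) obtained by omitting any subset of the agents at distance exactly $1$ from $x_i$. At almost every time a solution obeys the following rules and their mirror images.

* **(R1)** $\dot x_i\le\max(\overline v_i,0)$.
* **(R2)** If $(x_i-1,x_i-s)$ contains an agent, then $\dot x_i\le0$.
* **(R3)** If $[x_i-1,x_i-s]$ contains no agent, then $\dot x_i\ge\underline v_i$.

Indeed, the hypotheses persist in nearby configurations. The inequalities therefore hold for all limit values of (2), and hence for their convex combinations.

We will often use the fact that two Lipschitz functions have the same derivative almost everywhere on the set where they agree. In particular the order statistics of a solution obey the same rules. Since we use nothing but these rules, we may assume $x_1\le\dots\le x_N$ at all times. Statements about derivatives are meant almost everywhere.

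We write
$$\xi_i=x_i(0),\quad a=x_1,\quad z=x_N,\quad d=z-a,\quad \tau=\inf\{t:d(t)\le1\}.$$
The differences $x_{i+1}-x_i$ are called *gaps*. The number of initial opinions in a set $I$ is $n(I)$, and $n(y)=n((-\infty,y])$. When all opinions have a common limit, this **consensus** is denoted by $x_*$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\Phi$, $r_*$ and the parameter $K$ introduced below.

**Proposition 1.**

1. *All speeds are at most $1$, $a$ is nondecreasing and $z$ is nonincreasing.*
2. *Two agents at distance at most $s$ remain at distance at most $s$.*
3. *Let $0<\theta\le1$. Suppose that $n([\xi_i-s,\xi_i))\ge\theta(N-i+1)$ whenever $\xi_i-\xi_1>s$. Then $\dot d\le-c\theta$ while $d>1-r_*/2$, and the solution converges to a consensus.*

**Proof.** The first claim follows from (R1) and (R3). If $s<x_j-x_i<1$, then (R2) gives $\dot x_j\le0\le\dot x_i$, as in [12, Proposition 2]. This proves the second claim.

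For the third, suppose $d>1-r_*/2$ and let $i$ be the least index with $x_i\ge z-r_*/2$. Then $x_i-a>s$, so $\xi_i-\xi_1>s$ by the second claim. By the same claim, the agents that started in $[\xi_i-s,\xi_i)$ now lie in $[z-1+r_*/2,\,z-r_*/2)$. Hence a fraction at least $\theta/2$ of the agents seen by agent $N$ are at distance more than $r_*/2$ from it. By (R3), $\dot z\le-c\theta$.

Thus $d<1$ after a finite time. From then on,
$$\dot d\le-\frac m{MN}\sum_j\big[(x_j-a)+(z-x_j)\big]=-\frac mM\,d,$$
which is the exponential stage of [12, Proposition 3]. ∎

## 3 Two fronts and a frozen bulk

### 3.1 The frozen bulk

While the gaps are smaller than $r_*$, only agents near the ends can move. We state this in a local form.

**Lemma 1.** *Let $A\ge a(t_0)+3$. Suppose that for each $t\le t_0$, every open interval of length $r_*$ in $(a(t),A)$ contains an agent. Then on $[0,t_0]$:*

* *if $\xi_j\ge A-1$, then $x_j\ge A-1$;*
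* *if $\xi_j<A-1$, then $x_j$ is nondecreasing and $x_j\le\max(\xi_j,a+s)$.*

**Proof.** If $x_j\le A-1$, then $(x_j+s,x_j+1)$ contains an agent, so $\dot x_j\ge0$. If $a+s<x_j\le A$, then $(x_j-1,x_j-s)$ either contains $a$ or is contained in $(a,A)$, so $\dot x_j\le0$. Both claims follow, because for $\xi_j<A-1$ the function $\max(\xi_j,a+s)$ is nondecreasing and less than $A-1$. ∎

The moving agents could still open a large gap and thereby release agents farther inside. The next lemma, proved in the appendix, limits how fast this can happen.

**Lemma 2.** *In the setting of Lemma 1, let $\lambda,h>0$ and $K\ge1$. Suppose that $n([\xi_1,\xi_1+1))\ge\lambda$ and that $n(I)\le K\lambda(|I|+h)$ for every interval $I$. If $\xi_{i+1}<A-1$ and $\xi_{i+1}-\xi_i\le h$, then*
$$x_{i+1}(t)-x_i(t)\le2he^{Ct}\qquad\text{for }t\le t_0.$$

### 3.2 Arrival times

**Definition 2.** The initial configuration is **$(K,h)$-regular** if there is $\lambda>0$ such that
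$$\lambda|I|\le n(I)\le K\lambda|I|\qquad\text{for every interval }I\subset[\xi_1,\xi_N]\text{ with }|I|\ge h.\tag{3}$$

No continuity of the density is required. Until the end of Section 4 we consider a regular configuration with $h\le\min(s,r_*)$, $\xi_1=0$ and $\xi_N=L>3$. Its gaps are less than $h$, and it satisfies the counting hypotheses of Lemma 2.

The initial opinions on the two sides of a point $y$ exert the pulls
$$f_+(y)=\sum_{\xi_j>y}\psi(\xi_j-y),\qquad f_-(y)=\sum_{\xi_j<y}\psi(y-\xi_j).$$
If all agents to the left of $y$ were gathered at $y$, their speed would be about $f_+(y)/(\Phi(0)n(y))$. This motivates the following definition.

**Definition 3.** The **arrival times** at $y\in(\xi_1,\xi_N)$ are
$$T_+(y)=\Phi(0)\int_{\xi_1}^y\frac{n(u)}{f_+(u)}\,du,\qquad T_-(y)=\Phi(0)\int_y^{\xi_N}\frac{N-n(u)}{f_-(u)}\,du.\tag{4}$$
The **meeting point** $y_*$ and the **meeting time** $T_*$ are given by $T_+(y_*)=T_-(y_*)=T_*$.

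These are well defined. Indeed $f_+$ is bounded below on compact subsets of $[0,L)$, and $f_+(y)\le MN(L-y)$. Thus $T_+$ increases continuously from $0$ to $\infty$, and likewise $T_-$ decreases from $\infty$ to $0$.

By (3), $f_\pm\le C\lambda$ everywhere and $f_+\ge c\lambda$ on $[0,L-1]$. Consequently $T_*\asymp L^2$, and
$$T_+'(y)\le C(1+y)\ \text{ on }[0,L-1],\qquad T_+'-T_-'\ge cL\ \text{ on }(0,L).\tag{5}$$

## 4 Locating the consensus

Let $\sigma$ be the first time at which either $d=3$ or some gap equals $r_*$. It is finite by Proposition 1, applied with $\theta=s\lambda/N$. We first study the left front at times $t<\sigma$, with constants independent of $h$. We then show that, for small $h$, the second alternative does not occur.

### 4.1 Width of a front

Call agent $j$ **swept** if $x_j>\xi_j$. Lemma 1 with $A=z(t)$, together with its mirror image, gives the following description on $[0,t]$.

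* An agent with $\xi_j<z(t)-1$ rests at $\xi_j$ until it is swept. Afterwards its opinion is nondecreasing and stays in $[a,a+s]$.
* The other agents are not swept, and stay at distance more than $1$ from $[a,a+s]$.

When computing desired velocities in $[a,a+s]$, we may therefore put $x_k=\xi_k$ for every unswept $k$. In particular, (R3) and (3) give
$$\dot a\ge\frac{ms\;n((a+s,a+1))}{M\,n(a+1)}\ge\frac c{1+a},\qquad\text{hence}\qquad t\le C(1+a(t))^2.\tag{6}$$

**Lemma 3.** *Suppose $j$ is swept at time $t<\sigma$. Let $t_j$ be the first time at which it reaches the position $x_j(t)$. Then $F_j(t_j)\ge0$.*

**Proof.** There are times increasing to $t_j$ at which $j$ is swept, (R1) holds and $\dot x_j>0$. At these times $\overline v_j>0$. No agent is located at $x_j-1$, so omitting agents at distance $1$ can only decrease $F_j$. Hence $F_j>0$. We pass to the limit using the upper semicontinuity of $\psi$ on $[-s,\infty)$. ∎

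For $t>0$, let $p$ be the largest swept index. Put $b=x_p$, and call $w=b-a\le s$ the *width* of the front. Every agent with $\xi_j<a$ is swept, so $p\asymp\lambda a$ when $a\ge1$.

The function $b$ jumps each time $p$ changes. To obtain a Lipschitz position for the front, set
$$Q(t)=\sum_j(x_j-\xi_j)_+=\sum_{j\le p}(x_j-\xi_j),\qquad P(y)=\sum_j(y-\xi_j)_+ .$$
Since $\xi_j\le b$ for $j\le p$ and $\xi_j\ge b$ for $j>p$, we have
$$P(b)-Q=\sum_{j\le p}(b-x_j),\qquad Q-P(a)=\sum_{j\le p}\big(x_j-\max(\xi_j,a)\big).\tag{7}$$
Both sums are nonnegative, and $P'(y)=n(y)\ge1$ for $y>0$. The equation $P(g)=Q$ thus defines a nondecreasing Lipschitz function $g(t)\in[a,b]$, and
$$n(g)\,\dot g=\dot Q=\sum_{j\le p}\dot x_j.\tag{8}$$

**Proposition 2.** *If $t<\sigma$ and $a(t)\ge1$, then $w\le C/a$.*

**Proof.** Apply Lemma 3 to agent $p$. At time $t_p$ the agents $j\le p$ are within distance $s$ of $b$, and the agents $k>p$ are unswept. Since $x_j(t)\ge x_j(t_p)$ for $j\le p$,
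$$m\sum_{j\le p}(b-x_j(t))\le\sum_{j\le p}\psi(b-x_j(t_p))\le\sum_{k>p}\psi(\xi_k-b)\le C\lambda.\tag{9}$$
By (7), $n(g)(b-g)\le P(b)-Q\le C\lambda$. Therefore $b-g\le C/a$.

It remains to bound $g-a$. For $j\le p$, (R1) gives
$$\dot x_j\le \frac{M\big(p(b-x_j)+C\lambda\big)}{mp}.$$
Summing and using (9), we obtain $\dot Q\le C\lambda$, and so $\dot g\le C/g$. On the other hand, (R3) and (7) give
$$\dot a\ge\frac{m\sum_{j\le p}(x_j-a)}{M\,n(a+1)}\ge\frac{m\,(P(g)-P(a))}{M\,n(a+1)}\ge c\,(g-a).$$
Hence $u=g(g-a)$ satisfies
$$\dot u=\dot g(g-a)+g\dot g-g\dot a\le C-cu.$$
At the time when $a=1$ we have $u\le2$. So $u$ stays bounded, and $g-a\le C/a$. ∎

Since $\Phi$ is Lipschitz near $0$ and $\Phi(0)>0$, we can fix $0<\eta\le\frac12\min(s,r_*)$ such that $\psi$ is increasing on $[-\eta,\eta]$. By Proposition 2 there is a constant $y_0\ge1$ such that
$$w\le\eta\qquad\text{whenever }a\ge y_0.\tag{10}$$

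### 4.2 Speed of a front

We would like to add up the desired velocities in (8), so that the forces inside the front cancel. This requires knowing that the control has stopped acting on the swept agents.

**Proposition 3.** *For $t<\sigma$ we have $|T_+(a(t))-t|\le C(1+a(t))$.*

**Proof.** While $a\le y_0+1$, the quantities $t$, $T_+(a)$ and $T_+(g)$ are bounded, by (5) and (6). Assume now that $a(t)\ge y_0+1$. Let
$$E=n([a+1,b+1]).$$
This counts the agents for which the jump of $\Phi$ at distance $1$ matters to the front.

• **Step 1: every swept agent has $F_j(t)\ge0$.** On $[t_j,t]$ agent $j$ is at rest, and $a\ge x_j-s\ge y_0$. Any agent within its range that moves during this period is swept. Such an agent moves to the right and, by (10), is within $\eta$ of $x_j$. Each term $\psi(x_k-x_j)$ is therefore nondecreasing on $[t_j,t]$, and Lemma 3 gives the claim.

• **Step 2: removing the control.** For $j\le p$, both $\underline v_j$ and $\overline v_j$ equal $v_j+O(E/p)$. If $j$ is swept, Step 1 and (R1) give $\dot x_j\le\overline v_j$. Since $w<s$, (R3) gives $\dot x_j\ge\underline v_j$. Thus
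$$\dot x_j=v_j+O(E/p)\qquad\text{for swept }j.$$
Next, $pw\le C\lambda$ by Proposition 2. So for every $j\le p$,
$$F_j=O(\lambda),\qquad W_j=\Phi(0)p+O(\lambda),\qquad W_j\ge mp.$$
It follows that $v_j=O(1/a)$ and $v_j=F_j/(\Phi(0)p)+O(a^{-2})$. The unswept agents $j\le p$ have $\xi_j\in[a,b]$ and $\dot x_j=0$, and there are $O(\lambda)$ of them. Summing over $j\le p$ gives
$$\Phi(0)\dot Q=\frac1p\sum_{j\le p}F_j+O\Big(\frac\lambda a+E\Big).\tag{11}$$

• **Step 3: cancellation.** Because $\psi$ is odd,
$$\sum_{j\le p}F_j=\sum_{j\le p}\sum_{k>p}\psi(\xi_k-x_j).$$
In the inner sum we replace $x_j$ by $g$. This changes each of the $O(\lambda)$ terms with $\xi_k<a+1$ by $O(w)$. It changes at most $E$ further terms, each by at most $M$. The resulting sum differs from $f_+(g)$ only by terms with $\xi_k\in(g,b]$, whose total is $O(\lambda w)$. Hence (11) becomes
$$\Phi(0)\dot Q=f_+(g)+O\Big(\frac\lambda a+E\Big).$$
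Since $f_+(g)\ge c\lambda$, equations (4) and (8) yield
$$\frac d{dt}T_+(g)=1+O\Big(\frac1a+\frac E\lambda\Big).\tag{12}$$

• **Step 4: integrating the error.** We integrate (12) from the time when $a=y_0+1$. By (6), $1/a\le C\dot a$, so the first error term contributes at most $Ca(t)$.

An agent $k$ is counted in $E$ only while $y=\xi_k-1$ lies in $[a,b]$. By Proposition 2 this requires $y-C/y\le a\le y$. There $\dot a\ge c/y$, so $k$ is counted for a total time at most $C$. At most $n(a(t)+2)\le C\lambda a(t)$ agents are ever counted, so the second error term also contributes at most $Ca(t)$.

Finally, $0\le T_+(g)-T_+(a)\le C(1+a)$ by (5). ∎

### 4.3 Meeting of the fronts

**Theorem 1.** *For every $K\ge1$ there are $h_0>0$ and $C$, depending only on $K$, $\Phi$ and $r_*$, with the following property. Let the initial configuration be $(K,h)$-regular with $h\le h_0$, $\xi_1=0$ and $\xi_N=L>3$. Then every solution converges to a consensus, and*
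$$|x_*-y_*|\le C,\qquad|\tau-T_*|\le CL.\tag{13}$$
*Moreover, as long as $d(t)\ge3$,*
$$|T_+(a(t))-t|\le C(1+a(t)),\qquad|T_-(z(t))-t|\le C(1+L-z(t)).\tag{14}$$

**Proof.** We first show that all gaps are at most $r_*/2$ before time $\sigma$. Suppose that $x_{i+1}-x_i>h$ at a time $t<\sigma$. Then $x_{i+1}>\xi_{i+1}$ or $x_i<\xi_i$, and by symmetry we may assume that $i+1$ is swept.

If $a(t)\ge y_0$, the gap is at most $w\le r_*/2$, by (10). If $a(t)<y_0$, then $t$ is bounded by (6), and Lemma 2 bounds the gap by $C_1h$ for a constant $C_1\ge1$. None of these constants depends on $h$, so we may take
$$h_0=\min\Big(s,\frac{r_*}{2C_1}\Big).$$
Then no gap equals $r_*$ at time $\sigma$, and hence $d(\sigma)=3$. Proposition 3 and its mirror image give (14).

Let $y$ be the midpoint of $[a(\sigma),z(\sigma)]$. By (14), together with the first bound in (5) and its mirror image, both $T_+(y)$ and $T_-(y)$ equal $\sigma+O(L)$. The second bound in (5) now gives $|y-y_*|\le C$. By monotonicity $T_*$ lies between $T_+(y)$ and $T_-(y)$, so $|T_*-\sigma|\le CL$.

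Finally, apply Proposition 1 with $\theta=s\lambda/N\ge s/(KL)$. It shows that a consensus is reached and that $0\le\tau-\sigma\le CL$. Since $|x_*-y|\le3/2$, we obtain (13). ∎

*Remark 1.* Neither $y_*$ nor $T_*$ involves $r_*$. The size of the critical region enters only through $h_0$ and the error terms. This is consistent with the simulations of [12, §4.3], where $\tau$ varies little once $r_*\ge0.2$.

*Example 1.* Take $\Phi=\mathbf 1_{[-1,1]}$ and space the agents $1/k$ apart, where $k$ is an integer that is large enough in terms of $r_*$. Away from the right end, $f_+$ decreases linearly from $(k+1)/2$ to $(k-1)/2$ across each gap. Therefore
$$\tau=\frac k8\log\Big(\frac{k+1}{k-1}\Big)L^2+O(L).$$

## 5 Large populations

### 5.1 The consensus of a profile

Let $\rho$ be a continuous positive probability density on $[0,1]$.

**Definition 4.** A sequence of configurations in $[0,L]$, with $L\to\infty$, has **profile** $\rho$ if for each fixed $\delta>0$,
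$$n([y,y+\delta])=(1+o(1))\,\delta\,\frac NL\,\rho(y/L)\qquad\text{uniformly for }0\le y\le L-\delta.\tag{15}$$

The quantiles of $\rho$, dilated by $L$, satisfy (15) whenever $N/L\to\infty$. Dilated independent samples satisfy it in probability whenever $N/(L\log L)\to\infty$. This follows from Chernoff's bound on the $O(L)$ cells of a fixed fine grid.

Put
$$\beta=\int_0^1\psi,\qquad\kappa=\frac{\Phi(0)}\beta,\qquad G(u)=\int_0^u\rho,\qquad R(u)=\int_0^u\frac1\rho.$$

**Theorem 2.** *For configurations with profile $\rho$, and for any choice of solutions,*
$$\frac{x_*}L\to\omega=R^{-1}\Big(\int_0^1R\,\rho\Big),\qquad\frac\tau{L^2}\to\frac\kappa2\int_0^1|R-R(\omega)|\,\rho.$$
*In particular, the limiting consensus depends on neither $\Phi$ nor $r_*$.*

**Proof.** By (15), $\xi_1\to0$ and $L-\xi_N\to0$. The configurations are eventually $(K,h_0)$-regular with $K=2\max\rho/\min\rho$, so Theorem 1 applies after a translation.

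We have $n(y)=N(G(y/L)+o(1))$ uniformly. Approximating $\psi$ by step functions gives
$$f_\pm(y)=(1+o(1))\,\beta\,\frac NL\,\rho(y/L),$$
uniformly on $[0,L-1]$ for $f_+$ and on $[1,L]$ for $f_-$. For $0<u<1$, Fubini's theorem then yields
$$\frac{T_+(Lu)}{L^2}\to\kappa\int_0^u\frac G\rho=\kappa\int_0^1(R(u)-R)_+\,\rho,$$
$$\frac{T_-(Lu)}{L^2}\to\kappa\int_u^1\frac{1-G}\rho=\kappa\int_0^1(R-R(u))_+\,\rho.$$
The two limits are continuous and strictly monotone. Their difference is $\kappa\big(R(u)-\int R\rho\big)$, so they cross at $\omega$. There each equals half their sum. This gives the limits of $y_*/L$ and $T_*/L^2$, and (13) concludes the proof. ∎

*Example 2.*

* For the uniform profile and $\Phi=\mathbf 1_{[-1,1]}$ we have $\kappa=2$, so $\tau\sim L^2/4$. By (14), $d(t)=L-2\sqrt t+o(L)$ while $d\ge3$.
* If $\rho$ is decreasing, then $R$ is convex. By Jensen's inequality $\omega$ is at least the mean, so the consensus is shifted toward the sparse side. For $\rho\propto e^{-ku}$ with $k>0$ one finds $\omega=\frac1k\log\frac k{1-e^{-k}}$. Less than a fraction $1/k$ of the population starts beyond this point.
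* Let $\rho_0$ be a Lipschitz density that vanishes only at $u_0\in(0,1)$, and let $\rho=(\rho_0+\delta)/(1+\delta)$. For $u>u_0$, the integral $\int_0^uG/\rho$ diverges as $\delta\to0$, while $\int_u^1(1-G)/\rho$ stays bounded. The reverse holds for $u<u_0$. Hence $\omega\to u_0$: the population settles on its least popular opinion, whichever side has the majority.

The macroscopic distribution alone does not determine the consensus, which is why (15) is a local condition.

*Example 3.* Take $\Phi=\mathbf 1_{[-1,1]}$ and $\zeta(y)=\frac1{40}(\cos2\pi y+\cos4\pi y)$. Place the agents at the quantiles of the density proportional to $1+\zeta'$ on $[0,L]$, with $L\to\infty$ and $N/L\to\infty$. The rescaled empirical distributions tend to the uniform one. The configurations are eventually $(4,h_0)$-regular, and integration by parts gives, away from the ends,
$$f_\pm(y)=\frac NL\Big(\frac12\pm\zeta(y)+o(1)\Big).$$
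Let $\alpha_\pm=\int_0^1(\frac12\pm\zeta)^{-1}$. Then $T_+(Lu)\sim\alpha_+L^2u^2/2$ and $T_-(Lu)\sim\alpha_-L^2(1-u)^2/2$. Moreover,
$$\alpha_--\alpha_+=8\sum_{i\ge0}4^i\int_0^1\zeta^{2i+1}>0.$$
Indeed, every term is nonnegative because $\zeta$ has nonnegative Fourier coefficients, and the cubic term is positive. By Theorem 1,
$$\frac{x_*}L\to\frac{\sqrt{\alpha_-}}{\sqrt{\alpha_-}+\sqrt{\alpha_+}}>\frac12.$$
A pattern at the scale of the interaction radius thus moves the consensus by a distance proportional to $L$.

### 5.2 Fluctuations for uniform data

The error in (13) is small enough to resolve the random part of the consensus.

**Theorem 3.** *Let the initial opinions form a Poisson process of intensity $\nu$ on $[0,L]$. Let $L\to\infty$ with $\nu/\log L\to\infty$ and $\nu/L\to0$, and put $\Delta=\sqrt{L/\nu}$. For any choice of solutions,*
$$x_*=2\,\mathrm{mean}(\xi)-\mathrm{median}(\xi)+o_{\mathbb P}(\Delta),$$
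*and $(x_*-L/2)/\Delta$ converges in law to $\mathcal N(0,1/12)$.*

**Proof.** Condition (15) holds in probability with $\rho=1$. Since $\Delta\to\infty$, Theorem 1 allows us to replace $x_*$ by $y_*$. Define
$$\phi(u)=2\Big(u-\frac L2\Big)-\frac L2\,\mathrm{sgn}\Big(u-\frac L2\Big).$$
This function is odd about $L/2$ and has integral zero on each half of $[0,L]$. Let $\tilde n=n-\nu\,du$, and for $0\le y\le L/2$ set
$$B(y)=\tilde n([0,y]),\qquad\varepsilon(y)=\frac{f_+(y)}{\beta\nu}-1=\frac1{\beta\nu}\int_y^{y+1}\psi(u-y)\,\tilde n(du).$$
The Poisson moment formulas give $\mathbb EB^2\le\nu L$, $\mathbb E\varepsilon^2\le C/\nu$ and $\mathbb E\varepsilon^4\le C/\nu^2$.

By (15), $\sup|\varepsilon|\le1/2$ with probability tending to $1$. Let $\chi(\varepsilon)=\varepsilon^2/(1+\varepsilon)$ for $|\varepsilon|\le1/2$, and $\chi=0$ otherwise. On this event, with integrals over $[0,L/2]$,
$$\frac{T_+(L/2)}\kappa=\int\frac{y+B/\nu}{1+\varepsilon}=\frac{L^2}8+\int\Big(\frac B\nu-y\varepsilon\Big)+\int y\,\chi(\varepsilon)+O\Big(\int\frac{|B\varepsilon|}\nu\Big).$$
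We treat the three random terms in reverse order.

* The last term has expectation at most $CL^{3/2}/\nu=o(L\Delta)$.
* Values of $\varepsilon$ at distance more than $1$ are independent. So $\int y\chi(\varepsilon)$ has variance at most $CL^3/\nu^2=o(L^2\Delta^2)$.
* By Fubini's theorem, the linear term equals $\nu^{-1}\int\big(-\phi\mathbf 1_{[0,L/2]}+k\big)\,d\tilde n$. Here $k$ is deterministic, $|k|\le1$ on $[0,L/2)$, $|k|\le L$ on $[L/2,L/2+1]$, and $k=0$ elsewhere. The contribution of $k$ is centered, with variance at most $CL^2/\nu=o(L^2\Delta^2)$.

Thus, for a deterministic number $\Gamma$,
$$\frac{T_+(L/2)}\kappa=\Gamma-\frac1\nu\sum_{\xi_j<L/2}\phi(\xi_j)+o_{\mathbb P}(L\Delta).$$
Reflection gives the corresponding expansion of $T_-(L/2)$ with the same $\Gamma$. Subtracting, we get
$$(T_+-T_-)(L/2)=-\frac\kappa\nu\sum_j\phi(\xi_j)+o_{\mathbb P}(L\Delta).$$
By the proof of Theorem 2, $y_*/L\to1/2$ in probability, and $T_+'-T_-'=\kappa L(1+o_{\mathbb P}(1))$ uniformly on $[L/4,3L/4]$. The sum $\sum_j\phi(\xi_j)$ is centered with variance $\nu L^3/12$. Therefore
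$$y_*-\frac L2=\frac1{\nu L}\sum_j\phi(\xi_j)+o_{\mathbb P}(\Delta).\tag{16}$$

Given $N$, the unordered opinions are independent and uniform, and their images under $\phi$ are uniform on $[-L/2,L/2]$. Since $N/(\nu L)\to1$ in probability, the central limit theorem gives the limit law. Finally, Bahadur's representation [2] states that
$$\mathrm{median}(\xi)-\frac L2=\frac L{2N}\sum_j\mathrm{sgn}\Big(\xi_j-\frac L2\Big)+o_{\mathbb P}\Big(\frac L{\sqrt N}\Big).$$
Inserting the definition of $\phi$ in (16) proves the first assertion. ∎

*Remark 2.* The function $\phi$ is negative on $(L/2,3L/4)$ and positive on $(L/4,L/2)$. In the expansion (16), every agent in the moderate half of the population pushes the consensus toward the side opposite to its own.

### 5.3 A thin tail decides

We now keep the law of the opinions fixed and let only $N$ grow. Theorem 1 does not apply to the data below, but Lemmas 1 and 2 do. The right front needs a long time to come in from the tail. Meanwhile the left front carries nearly the whole population out to meet it.

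Let $\pi$ be the law of the absolute value of a standard Gaussian. Write
$$\Pi(y)=\pi([y,\infty))\asymp\frac{e^{-y^2/2}}{1+y},\qquad\ell=\sqrt{\log N}.$$
We need three properties of the sample, which are proved in the appendix.

**Lemma 4.** *There is $\theta\in(0,1]$, depending only on $r_*$, such that $N$ independent samples from $\pi$ satisfy the following with probability tending to $1$:*

1. *$|n(I)/N-\pi(I)|\le N^{-1/3}$ for every interval $I$;*
2. *$\xi_N\le2\ell$;*
3. *$n([\xi_i-s,\xi_i))\ge\theta(N-i+1)$ whenever $\xi_i>s$.*

**Theorem 4.** *Let the initial opinions be $N$ independent samples from $\pi$. There is $C=C(\Phi,r_*)$ such that, with probability tending to $1$, every solution converges to a consensus satisfying*
$$\big|x_*-\sqrt{\log\log N}\big|\le C,\qquad\frac{\#\{j:\xi_j>x_*\}}N\le\frac C{\sqrt{\log N}}.$$

**Proof.** We take $N$ large and work on the event of Lemma 4. By Proposition 1, a consensus is reached and $\tau\le C\ell$.

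• **Step 1: the bulk stays frozen for a time of order $\ell$.** Put $h=N^{-1/6}$. On $[0,\ell/2]$ the density of $\pi$ is at least $cN^{-1/8}$, and $N^{-1/8}h\gg N^{-1/3}$. So every interval of length $h$ in $[0,\ell/2]$ contains an initial opinion. The counting hypotheses of Lemma 2 hold with $\lambda=N/2$ and $K=2$.

For $0\le k\le\lfloor\ell/12\rfloor$, let $t_k=kr_*/4$ and $A_k=\ell/2-3k$. Then $A_k\ge\ell/4$ and $a(t_k)\le1+\ell/48$. We claim that on $[0,t_k]$ the agents with $\xi_j\le A_k$ satisfy $x_j\ge\xi_j$, and that the gaps between them are at most $r_*/4$.

This is true for $k=0$. Suppose it holds for some $k<\lfloor\ell/12\rfloor$. Speeds are at most $1$, so up to time $t_{k+1}$ these gaps are at most $3r_*/4$, and the last of these agents stays above $A_k-1$. Lemmas 1 and 2 therefore apply on $[0,t_{k+1}]$ with $A=A_k-1$. They give the claim for $k+1$, because $2he^{C\ell}\to0$.

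Hence Lemma 1 applies on an interval $[0,\bar t]$, with $\bar t=t_{\lfloor\ell/12\rfloor}\asymp\ell$ and $A\ge\ell/4$.

• **Step 2: lower bound.** Let $t\le\bar t$ and $\delta=1/(1+a)$. By Lemma 4, at least $cN\delta e^{-a^2/2}$ agents started in $(a+\delta/2,a+\delta)$. By Lemma 1 they now lie in $(a+\delta/2,a+1)$. So (R3) gives $\dot a\ge c(1+a)^{-2}e^{-a^2/2}$, and
$$t\le C\int_0^{a(t)}(1+u)^2e^{u^2/2}\,du\le\frac{C_2}{\Pi(a(t))}.$$
Define $y_N$ by $\Pi(y_N)=C_2/\bar t$. Then $y_N=\sqrt{\log\log N}+o(1)$, and $a(t')=y_N$ at some time $t'\le\bar t$. Thus $x_*\ge y_N$. Lemma 4 also gives $N-n(y_N)\le CN/\ell$, which proves the second inequality of the theorem.

• **Step 3: upper bound.** Let $q=n(y_N)$. By Lemma 1, $x_q\le a+s$ at time $t'$, and this persists by Proposition 1. From then on agent $q$ sees all the agents $1,\dots,q$, and only the remaining $N-q$ can pull it to the right. By (R1),
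$$\dot x_q\le\frac{M(N-q)}{mq}\le\frac C\ell.$$
At time $\max(t',\tau)\le C\ell$ we therefore have $x_*\le z\le x_q+1\le y_N+C$. ∎

## 6 Conclusion and future work

For regular data on the line, the NOLB consensus is the meeting point of two fronts, and it can be read from the initial configuration up to a bounded error. The control is not a neutral way of reaching agreement. It favors opinions that few agents hold, it responds to patterns at the scale of the interaction radius, and a thin tail can draw it beyond almost the entire population.

We have not treated initial data with gaps larger than $r_*$ in the bulk, or the relaxed dynamics of [12]. In both cases interior agents can move, and Lemma 1 is unavailable. Higher dimensions also remain open. There we expect the swept agents to collect on a moving hypersurface, whose curvature should contribute to its speed.

## A Appendix

**Proof of Lemma 2.** Let $\gamma=x_{i+1}-x_i$. By Gronwall's lemma it suffices to show $\dot\gamma\le C(\gamma+h)$. Both opinions are nondecreasing by Lemma 1. On the set $\{\gamma=0\}$ we have $\dot\gamma=0$. If $x_{i+1}>a+s$, then $\dot x_{i+1}=0$ and $\dot\gamma\le0$.

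In the remaining case $x_i<x_{i+1}\le a+s$. Rule (R3) applies to agent $i$, so
$$\dot\gamma\le(\overline v_{i+1})_+-(\underline v_i)_+\le|\overline v_{i+1}-\underline v_i|.$$
Let $J=\{k:x_k<x_i+1\}$ and
$$V(y)=\frac{\sum_{k\in J}\psi(x_k-y)}{\sum_{k\in J}\Phi(x_k-y)},\qquad y\in[x_i,x_{i+1}].$$
All distances in this expression are less than $1$. Hence $V$ is Lipschitz, with a constant depending only on $\Phi$.

By Lemma 1, $J$ contains every agent with $\xi_k<\xi_1+1$, so $|J|\ge\lambda$. Any other agent seen by $i$ or $i+1$ lies in $[x_i+1,x_{i+1}+1]\subset(a+s,A-1)$, and so has not moved. There are at most $K\lambda(\gamma+h)$ such agents. Thus $|\underline v_i-V(x_i)|$ and $|\overline v_{i+1}-V(x_{i+1})|$ are at most $2MK(\gamma+h)/m$, and the bound follows. ∎

**Proof of Lemma 4.** By the Dvoretzky–Kiefer–Wolfowitz inequality [7], the empirical distribution function deviates from the true one by more than $u$ with probability at most $Ce^{-2Nu^2}$. This gives the first property. The second follows from $N\Pi(2\ell)\to0$.

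For the third, let $n_k=n([ks/2,\infty))$. Given $n_k$, the variable $n_{k+1}$ is binomial with success probability
$$q_k=\frac{\Pi((k+1)s/2)}{\Pi(ks/2)}\le e^{-(2k+1)s^2/8}.$$
Put $\theta=(1-e^{-s^2/8})/2$. We show that, with probability tending to $1$, $n_{k+1}\le(1-\theta)n_k$ for all $k\ge0$.

For $ks\le\ell$ this follows from the first property, since $\Pi(\ell/2)\gg N^{-1/3}$. For $ks>\ell$, Markov's inequality bounds the probability of failure by $2q_k$, and $\sum_{k>\ell/s}q_k\to0$.

If $\xi_i>s$, then $[\xi_i-s,\xi_i)$ contains a cell $[ks/2,(k+1)s/2)$ with $k\ge0$. This cell holds $n_k-n_{k+1}\ge\theta n_k\ge\theta(N-i+1)$ opinions. ∎

## References

1. J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.
2. R. R. Bahadur, A note on quantiles in large samples, *Ann. Math. Statist.* 37 (1966).
3. C. Bernardo, C. Altafini, A. Proskurnikov and F. Vasca, Bounded confidence opinion dynamics: a survey, *Automatica* 159 (2024), 111302.
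4. V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis, Continuous-time average-preserving opinion dynamics with opinion-dependent communications, *SIAM J. Control Optim.* 48 (2010).
5. Y. Brenier and E. Grenier, Sticky particles and scalar conservation laws, *SIAM J. Numer. Anal.* 35 (1998).
6. F. Ceragioli and P. Frasca, Continuous-time discontinuous equations in bounded confidence opinion dynamics, arXiv:1010.0066.
7. A. Dvoretzky, J. Kiefer and J. Wolfowitz, Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, *Ann. Math. Statist.* 27 (1956).
8. P. Hegarty and E. Wedin, The Hegselmann–Krause dynamics for equally spaced agents, arXiv:1406.0819.
9. R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, *J. Artif. Soc. Soc. Simul.* 5 (2002).
10. M. Holzer and R. Khatri, Pattern formation, traveling fronts and consensus versus fragmentation in a model of opinion dynamics, arXiv:1704.08601.
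11. M. Ji and M. Egerstedt, Distributed coordination control of multiagent systems while preserving connectedness, *IEEE Trans. Robot.* 23 (2007).
12. G. Li, S. Motsch and D. Weber, Bounded confidence dynamics and graph control: enforcing consensus, *Netw. Heterog. Media* 15 (2020); arXiv:2006.10835.
13. S. Motsch and E. Tadmor, Heterophilious dynamics enhances consensus, *SIAM Rev.* 56 (2014).
14. E. Wedin and P. Hegarty, A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann–Krause bounded confidence dynamics, arXiv:1406.0769.
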